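# AVOIDANCE OF CRITICAL MULTIPLIERS AND A CENTRAL LIMIT THEOREM FOR A STOCHASTIC AUGMENTED LAGRANGIAN METHOD WITHOUT CONSTRAINT QUALIFICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze a single-loop augmented Lagrangian method for smooth nonconvex equality-constrained problems whose objective and constraints are expectations, accessed through one sample per iteration. We assume that some Lagrange multiplier satisfies the second-order sufficient optimality condition, that the samples have finite fourth moments, and that the gradient noise has a nondegeneracy property that can always be enforced. No constraint qualification is imposed, and the dual starting point is arbitrary. Suppose that the fixed penalty parameter is large enough for that starting point, the primal starting point is close enough to the solution, and the stepsizes are small and decay like $k^{-a}$ with $1/2<a<3/4$. Then the iterates converge on an event of probability as close to one as desired. On that event, the limiting multiplier almost surely satisfies the second-order sufficient condition, and is therefore noncritical. We deduce that the average of $N$ primal iterates has an error of order $N^{-1/2}$ with a mixed normal limit, and obtain self-normalized confidence intervals. If the constraint gradients are linearly independent, the limit is that of the sample average approximation. Under our assumptions alone, the latter can be inconsistent. Inequality constraints are covered through slack variables when a strictly complementary multiplier exists.

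**Key words.** Augmented Lagrangian, stochastic approximation, degenerate constraints, critical multiplier, second-order sufficiency, central limit theorem.

**AMS subject classifications.** 90C15, 90C30, 62L20, 60F17.

## 1. Introduction

Given a random element $\xi$ and functions $F(\cdot,\xi):\mathbb R^n\to\mathbb R$ and $G(\cdot,\xi):\mathbb R^n\to\mathbb R^m$, we study the stochastic program

$$\min\ f(x)=\mathbb E F(x,\xi)\quad\text{s.t.}\quad g(x)=\mathbb E G(x,\xi)=0. \tag{1.1}$$

Its Lagrangian and augmented Lagrangian are

$$L(x,\mu)=f(x)+\langle\mu,g(x)\rangle,\qquad \bar L(x,\mu;\rho)=L(x,\mu)+\frac\rho2\|g(x)\|^2 .$$

The classical method of multipliers [4] takes $x^{k+1}$ to be a minimizer of $\bar L(\cdot,\mu^k;\rho)$ and sets $\mu^{k+1}=\mu^k+\rho g(x^{k+1})$. When only independent samples $\xi^0,\xi^1,\dots$ of $\xi$ are available, it is natural to replace the minimization by a gradient step, and to take a fraction $\alpha_k$ of the multiplier step:

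$$\begin{aligned}
x^{k+1}&=x^k-\frac{\alpha_k}{\rho}\Big(F'(x^k,\xi^k)+G'(x^k,\xi^k)^\top(\mu^k+\rho r^k)\Big),\\
\mu^{k+1}&=\mu^k+\alpha_k\rho\, G(x^k,\xi^k),\\
r^{k+1}&=r^k+\alpha_k\big(G(x^k,\xi^k)-r^k\big),\qquad r^0=0 .
\end{aligned} \tag{1.2}$$

Here $r^k$ is a running estimate of $g(x^k)$, and the factor $1/\rho$ compensates for the curvature of the penalty term. Iterations of this kind go back to [1, 20]. For convex problems, recursive estimation of the constraints within augmented primal-dual dynamics is studied in [22].

To describe our results, we need some terminology. Let $\bar x$ be a stationary point of (1.1), that is, $g(\bar x)=0$ and the set of Lagrange multipliers

$$\mathcal M(\bar x)=\{\mu\in\mathbb R^m\mid f'(\bar x)+J^\top\mu=0\},\qquad J=g'(\bar x),$$

is nonempty. Write $H(\mu)=\frac{\partial^2L}{\partial x^2}(\bar x,\mu)$. A multiplier $\mu$ satisfies the second-order sufficient optimality condition (SOSC) if

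$$\langle H(\mu)h,h\rangle>0\quad\forall\, h\in\ker J\setminus\{0\}. \tag{1.3}$$

It is *critical* if $H(\mu)h\in\operatorname{im}J^\top$ for some $h\in\ker J\setminus\{0\}$. The multipliers satisfying (1.3) form a convex, relatively open subset of $\mathcal M(\bar x)$, whose relative boundary consists of critical multipliers. The linear independence constraint qualification (LICQ) means that $J$ has rank $m$.

For deterministic problems, Fernández and Solodov [11] showed that the method of multipliers retains its classical rate of convergence without constraint qualifications, provided it starts near a multiplier satisfying SOSC; see [15, 13] for further developments. In [11, Section 4.2] they asked whether a larger penalty parameter allows distant initial multipliers, as it does under LICQ. One difficulty is that a dual sequence coming from far away may end at a critical multiplier. Such multipliers are known to attract Newton-type methods and to slow them down [16]. For the dual behavior of the method of multipliers, see [14].

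For stochastic problems, the counterpart of a rate of convergence theorem is a central limit theorem. Such results are known for the sample average approximation [28, Chapter 5], for averaged stochastic gradient methods and their projected versions [25, 10, 7], and for stochastic sequential quadratic programming [23, 9, 12]. In the constrained case they rest on regularity, such as LICQ or the presence of a smooth active manifold. Rank-deficient Jacobians are allowed in [3], and nonunique multipliers in the convex setting of [22], but these works concern convergence rather than limit laws. The closest limit theorem that we know is that of Dereich and Kassing [8]. It concerns averaged stochastic gradient descent on the event of convergence to a manifold of minimizers, which is *assumed* to be stable in all normal directions. In our setting, this stability is exactly what fails at critical multipliers.

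In this paper we assume that SOSC holds at *one* multiplier, which need not be known or close to $\mu^0$. We also need standard smoothness and moment conditions, and nondegeneracy of the gradient noise along $\ker J$. The stepsizes are of order $k^{-a}$ with $1/2<a<3/4$. We prove the following for any $\mu^0$, any sufficiently large fixed $\rho$, and $x^0$ within a distance of order $1/\rho$ from $\bar x$. Outside an event of probability $O(\sum\alpha_k^2)$, the iterates (1.2) converge to $(\bar x,\hat\mu)$, and *the random multiplier $\hat\mu$ satisfies SOSC*. Thus the method finds for itself the kind of multiplier that the theory of [11] asks the user to approximate.

It follows that the averaged primal iterates obey a functional central limit theorem, with a covariance depending on $\hat\mu$. This gives confidence intervals that require no knowledge of the multiplier set or of the rank of $J$. We know of no earlier results of this kind for nonconvex problems without constraint qualifications. They do not follow from the theory of the sample average approximation, which under our assumptions can be infeasible or inconsistent (Example 4.2). We stress that our results concern (1.2), and not the method with exact minimization.

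The main work is to exclude critical limits. The classical theorems on avoidance of traps [24, 6] need an eigenvalue with positive real part, and at a critical multiplier there may be none. (A one-dimensional degenerate trap is analyzed in [17].) Moreover, the critical multipliers may form a continuum with singularities. We use instead an energy that the mean dynamics can hardly dissipate and that the noise increases. SOSC at a single, possibly distant, multiplier bounds the dissipation. The argument is carried out on each sample path, so the energy can be centered at the random limit.

Section 2 states the assumptions and rewrites (1.2) in rescaled variables. Section 3 contains the analysis and the main result, Theorem 3.6. In Section 4 we obtain convergence with probability one by restarts, compare with the classical theory, and treat inequality constraints.

Norms are Euclidean, and $I$ is the identity. A linear operator is *Hurwitz* if all its eigenvalues have negative real parts. For such an operator $A$ there is a symmetric positive definite $Q$ with $2\langle Qu,Au\rangle=-\|u\|^2$ for all $u$, which we call its Lyapunov matrix. The symbols $O_P$ and $o_P$ denote orders in probability. Such a relation holds *on an event* if it holds after multiplication by the indicator of that event.

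## 2. The stochastic framework and preliminary estimates

Let $\Xi(x,\xi)=(F'(x,\xi),G(x,\xi),G'(x,\xi))$, and let

$$D(\mu,\xi)=F'(\bar x,\xi)+G'(\bar x,\xi)^\top\mu$$

be the sampled gradient of the Lagrangian at $\bar x$. Our assumptions are as follows.

**(A1)** The mapping $\Xi$ is everywhere defined and measurable. In a neighborhood of $\bar x$, the functions $f$ and $g$ have Lipschitz-continuous second derivatives, $\mathbb E\,\Xi(x,\xi)=(f'(x),g(x),g'(x))$, and

$$\|\Xi(\bar x,\xi)\|\le\kappa(\xi),\qquad\|\Xi(x,\xi)-\Xi(\bar x,\xi)\|\le\kappa(\xi)\|x-\bar x\|,$$

where $\kappa\ge1$ and $\mathbb E\,\kappa(\xi)^4<\infty$.

**(A2)** Some $\bar\mu\in\mathcal M(\bar x)$ satisfies SOSC. We fix $\gamma>0$ such that $\langle H(\bar\mu)h,h\rangle\ge\gamma\|h\|^2$ on $\ker J$.

**(A3)** For every $\mu\in\mathcal M(\bar x)$ and $h\in\ker J\setminus\{0\}$, the random variable $\langle D(\mu,\xi),h\rangle$ is not almost surely equal to a linear combination of $G_1(\bar x,\xi),\dots,G_m(\bar x,\xi)$.

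If the constraints are evaluated exactly, (A3) says that the covariance of $F'(\bar x,\xi)$ is positive definite on $\ker J$. In general, (A3) can be enforced without changing (1.1): add to $F$ the term $\langle\upsilon,x\rangle$, where $\upsilon$ is an independent bounded centered vector with an arbitrarily small nonsingular covariance.

The stepsizes are

$$\alpha_k=\alpha\,(k+k_*)^{-a},\qquad\alpha>0,\quad k_*\ge1,\quad\tfrac12<a<\tfrac34. \tag{2.1}$$

We set $\sigma_k=\sum_{j\ge k}\alpha_j^2$, which is of exact order $k^{1-2a}$. The $\sigma$-field generated by $\xi^0,\dots,\xi^{k-1}$ is denoted by $\mathcal F_k$.

Let $\varepsilon=1/\rho\le 1$, and let $\Pi$ be the orthogonal projector onto $\ker J^\top$. We use the variables

$$d=\rho(x-\bar x),\qquad y=(I-\Pi)(\mu-\bar\mu),\qquad q=\rho r,\qquad z=\Pi(\mu-\bar\mu),$$

and put $u=(d,y,q)\in\mathcal U=\mathbb R^n\times\operatorname{im}J\times\mathbb R^m$. Since $\mathcal M(\bar x)=\bar\mu+\ker J^\top$, the variable $z$ runs along the multiplier set, while $u$ measures the error. We split $u=v+p$ orthogonally, with

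$$v=v(u)\in\ker J\times\{0\}\times\{0\},\qquad p=p(u)\in\mathcal P=\operatorname{im}J^\top\times\operatorname{im}J\times\mathbb R^m,$$

and identify $v$ with its first block. Write $H_z=H(\bar\mu+z)$, and let $g''[d,d']$ be the vector with components $\langle g_i''(\bar x)d,d'\rangle$. Then

$$\langle H_zd,d'\rangle=\langle H_0d,d'\rangle+\langle z,g''[d,d']\rangle. \tag{2.2}$$

Define the operator $A_z$ on $\mathcal U$ by

$$A_zu=\big(-\varepsilon H_zd-J^\top(y+q),\ Jd,\ Jd-q\big), \tag{2.3}$$

and let $A^\circ$ be obtained by deleting the term with $\varepsilon$. Then $A^\circ v=0$, and $\mathcal P$ is invariant under $A^\circ$. In bases of singular vectors of $J$, the restriction of $A^\circ$ to $\mathcal P$ consists of scalar blocks $-1$ and, for each nonzero singular value $s$, a block with characteristic polynomial $\lambda^3+\lambda^2+2s^2\lambda+s^2$. By the Routh–Hurwitz criterion this restriction is Hurwitz. Let $Q$ be its Lyapunov matrix, and for $R>0$ define

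$$W(u,z)=\|v\|^2+2\|z\|^2+\langle Qp,p\rangle,\qquad
\mathcal K_R=\Big\{(u,z)\ \Big|\ W(u,z)\le1+\max_{\|(u',z')\|\le R}W(u',z')\Big\}.$$

The set $\mathcal K_R$ is compact and does not depend on $\rho$. We consider starting points with

$$\rho^2\|x^0-\bar x\|^2+\|\mu^0-\bar\mu\|^2\le R^2, \tag{2.4}$$

and define

$$\tau=\inf\{k\mid(u^k,z^k)\notin\mathcal K_R\},\qquad\mathcal E=\{\tau=\infty\}. \tag{2.5}$$

From now on $R$ is fixed. The letter $C$, and the constants implied by $O(\cdot)$ in pointwise estimates on $\mathcal K_R$, depend only on the problem data and $R$. Constants denoted by $C_\rho$ may depend on $\rho$ as well. The phrase "$\rho$ large" refers to a threshold depending only on the problem data and $R$.

For $\rho$ large, $\bar x+\varepsilon d$ lies in the neighborhood from (A1) whenever $(u,z)\in\mathcal K_R$. Hence, for $k<\tau$, the iteration (1.2) reads

$$u^{k+1}=u^k+\alpha_k(\Phi^k+\eta^k),\qquad z^{k+1}=z^k+\alpha_k(\Psi^k+\omega^k), \tag{2.6}$$

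where $\eta^k$ and $\omega^k$ have zero mean given $\mathcal F_k$, and $\Phi^k,\Psi^k$ are the values at $(u^k,z^k)$ of

$$\Phi=\Big(-\frac{\partial L}{\partial x}(x,\mu+q),\ \rho(I-\Pi)g(x),\ \rho g(x)-q\Big),\qquad\Psi=\rho\,\Pi g(x).$$

On $\mathcal K_R$, Taylor's formula gives

$$\rho g(x)=Jd+\frac\varepsilon2g''[d,d]+O(\varepsilon^2\|d\|^3),\qquad
\frac{\partial L}{\partial x}(x,\mu+q)=J^\top(y+q)+\varepsilon H(\mu+q)d+O(\varepsilon^2\|d\|^2).$$

With $\theta=\varepsilon\|p\|\|u\|+\varepsilon^2\|u\|^2$, it follows that

$$\Phi=A_zu+\big(O(\theta),\,O(\varepsilon\|u\|^2),\,O(\varepsilon\|u\|^2)\big),\qquad
\Psi=\frac\varepsilon2\Pi g''[v,v]+O(\theta). \tag{2.7}$$

To describe the noise, let $Y=\Xi(\bar x,\xi)-\mathbb E\,\Xi(\bar x,\xi)$, and let $Y^k$ be its value at $\xi^k$. The centered vector

$$\Theta_zY=\big(-D(\bar\mu+z,\xi),\ \rho(I-\Pi)G(\bar x,\xi),\ \rho G(\bar x,\xi)\big) \tag{2.8}$$

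is a linear function of $Y$, and the operator $\Theta_z$ is affine in $z$. By (A1), for $k<\tau$,

$$\|\eta^k-\Theta_{z^k}Y^k\|+\|\omega^k-\rho\,\Pi G(\bar x,\xi^k)\|\le C_\rho\kappa(\xi^k)\|u^k\|,\qquad
\|\eta^k\|+\|\omega^k\|\le C_\rho\kappa(\xi^k). \tag{2.9}$$

The plan of the analysis can be seen on the problem with $f=0$ and $g(x)=x^2/2$. The flow $\dot x=-\mu x$, $\dot\mu=x^2/2$ decreases $x^2+2(\mu-\bar\mu)^2$ for every $\bar\mu>0$. This explains the weights in $W$, and leads to convergence from distant multipliers. The same flow preserves $x^2+2\mu^2$, so its trajectories go around the critical multiplier $0$. Since noise increases this quantity on average, convergence to $0$ should not occur. We make these two observations rigorous in general, and then linearize at the limit.

## 3. Convergence analysis

We begin with convergence of the iterates. The function $W$ is a composite Lyapunov function of the kind used in singular perturbation theory [19], and the probabilistic part of the proof follows [27].

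**PROPOSITION 3.1.** *Let (A1), (A2), (2.1) and (2.4) hold, and let $\rho$ be large. Then*

$$\mathbb P(\mathcal E)\ge1-C_\rho\sigma_0,\qquad\mathbb E\sum_{k<\tau}\alpha_k\|u^k\|^2<\infty. \tag{3.1}$$

*Almost surely on $\mathcal E$, $u^k\to0$ and $z^k$ converges to some $\hat z$.*

*Proof.* By (2.7), on $\mathcal K_R$ we have

$$\langle v,\Phi\rangle=-\varepsilon\langle H_zv,v\rangle+O(\theta),\qquad
2\langle z,\Psi\rangle=\varepsilon\langle z,g''[v,v]\rangle+O(\theta),\qquad
p(\Phi)=A^\circ p+O(\varepsilon\|u\|).$$

By (2.2), the leading terms containing $z$ cancel in the derivative of $W$. Using (A2), we obtain for $\rho$ large

$$\begin{aligned}
\langle W'(u,z),(\Phi,\Psi)\rangle&=-2\varepsilon\langle H_0v,v\rangle-\|p\|^2+O(\theta)\\
&\le-2\gamma\varepsilon\|v\|^2-\tfrac12\|p\|^2+C\varepsilon^2\|u\|^2\le-\gamma\varepsilon\|u\|^2 .
\end{aligned}$$

Put $W_k=W(u^k,z^k)$. Since $W$ is quadratic, for $k<\tau$,

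$$W_{k+1}\le W_k-\gamma\varepsilon\alpha_k\|u^k\|^2+\alpha_k\langle W'(u^k,z^k),(\eta^k,\omega^k)\rangle+C_\rho\alpha_k^2\kappa(\xi^k)^2. \tag{3.2}$$

The partial sums of the third term on the right, stopped at $\tau$, form a martingale with second moments at most $C_\rho\sigma_0$. The sum of the last terms has expectation at most $C_\rho\sigma_0$. If $\tau<\infty$, then $W_\tau>W_0+1$, so one of these two sums exceeds $1/2$. The inequalities of Doob and Markov give the first bound in (3.1). The second follows by summing (3.2) and taking expectations.

Both sums converge almost surely. Therefore (3.2) implies that $W_k$ converges on $\mathcal E$. Since $\|\Psi^k\|\le C\|u^k\|^2$ and the stopped martingale $\sum\alpha_k\omega^k$ is bounded in $L^2$, the sequence $z^k$ converges on $\mathcal E$ as well. Hence $W_k-2\|z^k\|^2$, a positive definite quadratic form in $u^k$, has a limit. This limit is zero, because $\sum\alpha_k\|u^k\|^2<\infty$ and $\sum\alpha_k=\infty$. ∎

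We next examine the linearization at a possible limit. As is familiar for saddle point matrices [2], $A_z$ is symmetric with respect to an indefinite form. Indeed, with

$$[u,u']=\langle d,d'\rangle-\langle y,y'\rangle-\langle q,q'\rangle,$$

we have

$$[u,A_zu']=-\varepsilon\langle H_zd,d'\rangle-\langle Jd,y'+q'\rangle-\langle y+q,Jd'\rangle+\langle q,q'\rangle. \tag{3.3}$$

**LEMMA 3.2.** *Let (A1)–(A3) hold, let $\rho$ be large, and let $(0,z)\in\mathcal K_R$. Write $\mathcal U=\mathcal V\oplus\mathcal S$, where $\mathcal V$ and $\mathcal S$ are the spectral subspaces of $A_z$ for the eigenvalues with nonnegative and with negative real parts, respectively. Let $\pi$ be the projector onto $\mathcal V$ along $\mathcal S$.*

(i) *For all $c\in\mathcal V$ and $b\in\mathcal S$,*
$$[c,b]=0,\qquad\|p(c)\|\le C\varepsilon\|c\|,\qquad[c,c]\ge\tfrac12\|c\|^2,\qquad[c,A_zc]\ge0.$$

(ii) *If $\mathcal V\ne\{0\}$, then $\mathbb E\|\pi\Theta_zY\|^2>0$.*

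(iii) *If $\mathcal V=\{0\}$, then $\bar\mu+z$ satisfies SOSC.*

*Proof.* (i) Let $\phi$ be the characteristic polynomial of $A_z$ on $\mathcal S$. The operator $\phi(A_z)$ is invertible on $\mathcal V$, so $c=\phi(A_z)c'$ for some $c'\in\mathcal V$. By symmetry, $[c,b]=[c',\phi(A_z)b]=0$.

Fix a circle about $0$ in the complex plane that leaves all nonzero eigenvalues of $A^\circ$ outside. The corresponding spectral projector of $A^\circ$ is $u\mapsto v(u)$. We have $\|A_z-A^\circ\|\le C\varepsilon$. Thus, for $\rho$ large, the eigenvalues of $A_z$ outside the circle have negative real parts. By the contour integral formula, the spectral projector of $A_z$ for this circle is within $C\varepsilon$ of that of $A^\circ$. It fixes $c$, so $\|c-v(c)\|\le C\varepsilon\|c\|$.

Consequently $[c,c]\ge\|c\|^2-2\|p(c)\|^2\ge\|c\|^2/2$. Thus $[\cdot,\cdot]$ is an inner product on $\mathcal V$, for which $A_z$ is self-adjoint. The eigenvalues of $A_z$ on $\mathcal V$ are then real and nonnegative, which gives the last inequality.

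(ii) The $L^2$-distance from $\langle D(\bar\mu+z,\xi),h\rangle$ to the span of the variables $G_i(\bar x,\xi)$ is continuous in $(z,h)$. By (A3) it is positive on the compact set of pairs with $(0,z)\in\mathcal K_R$, $h\in\ker J$, $\|h\|=1$. Hence it is positive on a fixed neighborhood of this set. Take $c=(d,y,q)\in\mathcal V$ with $\|v(c)\|=1$. By (i), $(z,d)$ is in that neighborhood for $\rho$ large. Therefore

$$[c,\pi\Theta_zY]=[c,\Theta_zY]=-\langle D(\bar\mu+z,\xi),d\rangle-\rho\langle y+q,G(\bar x,\xi)\rangle$$

is not almost surely zero.

(iii) By (2.3), a number $\lambda>0$ is an eigenvalue of $A_z$ if the symmetric matrix

$$\varepsilon H_z+\lambda I+\Big(\frac1\lambda+\frac1{1+\lambda}\Big)J^\top J$$

is singular. Hence this matrix is nonsingular for all $\lambda>0$. Being positive definite for large $\lambda$, it is so for all $\lambda>0$. Letting $\lambda\to0$, we see that $H_z$ is positive semidefinite on $\ker J$.

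If $\langle H_zd,d\rangle=0$ for some $d\in\ker J\setminus\{0\}$, then $H_zd\perp\ker J$, so $\varepsilon H_zd=-J^\top y$ with $y\in\operatorname{im}J$. Then $A_z(d,y,0)=0$, contrary to $\mathcal V=\{0\}$. ∎

The subspaces associated with $\hat z$ depend on the entire sample path, so they cannot be used directly in martingale estimates. We therefore collect the probabilistic information in a form that does not refer to them. On $\mathcal E$, define

$$\Lambda_k=\sum_{j\ge k}\alpha_j\|u^j\|^2,\qquad
t^k=\sum_{j\ge k}\alpha_j\omega^j,\qquad
T_k=\sup_{l\ge k}\|t^l\|,\qquad
Z_k=\sup_{l\ge k}\Big\|\sum_{j\ge l}\alpha_ju^j(\eta^j)^\top\Big\|.$$

These series converge almost surely on $\mathcal E$, by (3.1) and the $L^2$ martingale convergence theorem. The sequences $\Lambda_k$, $T_k$ and $Z_k$ are nonincreasing and tend to zero.

**LEMMA 3.3.** *In the setting of Proposition 3.1, let $0<\delta<3/4-a$. Almost surely on $\mathcal E$, the following hold.*

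(i) *As $k\to\infty$,*
$$\frac1{\sigma_k}\sum_{j\ge k}\alpha_j^2(\Phi^j+\eta^j)(\Phi^j+\eta^j)^\top\to\Theta_{\hat z}\operatorname{Cov}(Y)\,\Theta_{\hat z}^\top .$$

(ii) *$Z_k\le k^{-\delta}(\Lambda_k^2+\sigma_k)$ for $k=2^i$ and all large $i$.*

(iii) *The numbers $\beta_i=T_{2^i}^2/\sigma_{2^i}$ satisfy $\beta_i\le i^2$ for all large $i$, and $\liminf_{i\to\infty}\beta_i=0$.*

*Proof.* All martingales below are stopped at $\tau$.

(i) By (2.9) and Proposition 3.1, $\Phi^j+\eta^j=\Theta_{\hat z}Y^j+o(1)\kappa(\xi^j)$. Apply the strong law of large numbers to $Y^j(Y^j)^\top$ and $\kappa(\xi^j)^2$. It shows that the differences between $(\Phi^j+\eta^j)(\Phi^j+\eta^j)^\top$ and the asserted limit have partial sums $P_l=o(l)$, where $P_l$ is the sum over $j<l$. By summation by parts, the weighted tail sum of these differences equals

$$-\alpha_k^2P_k+\sum_{j\ge k}(\alpha_j^2-\alpha_{j+1}^2)P_{j+1}=o(k^{1-2a}).$$

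(ii) Fix $k$ and $\lambda>0$. In the sum of $\alpha_ju^j(\eta^j)^\top$ over $j\ge k$, keep only the terms for which $\sum_{l=k}^j\alpha_l\|u^l\|^2\le\lambda$. This condition is $\mathcal F_j$-measurable, so we get a martingale with second moments at most $C_\rho\alpha_k\lambda$. No term is dropped on $\mathcal E\cap\{\Lambda_k\le\lambda\}$. By Doob's inequality,

$$\mathbb P\big(\mathcal E,\ \Lambda_k\le\lambda,\ Z_k>k^{-\delta}\lambda^2/4\big)\le C_\rho k^{2\delta}\alpha_k\lambda^{-3}.$$

Use this for $\lambda=2^s\sqrt{\sigma_k}$, $s=0,1,\dots$. The least of these numbers with $\lambda\ge\Lambda_k$ satisfies $\lambda^2/4\le\Lambda_k^2+\sigma_k$. Summing over $s$, we find that the inequality in (ii) fails on $\mathcal E$ with probability at most

$$C_\rho k^{2\delta}\alpha_k\sigma_k^{-3/2}=O(k^{2\delta+2a-3/2}).$$

This is summable along $k=2^i$, and the Borel–Cantelli lemma applies.

(iii) Doob's inequality gives $\mathbb P(\mathcal E,\ \beta_i>i^2)\le C_\rho/i^2$, which proves the first claim.

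For the second, let $T_k^0$ be defined as $T_k$, with $\rho\,\Pi G(\bar x,\xi^j)$ in place of $\omega^j$ and without stopping. By (2.9), (3.1) and Doob's inequality,

$$\mathbb E\big[\mathbf 1_{\mathcal E}(T_k-T^0_k)^2\big]=O(\alpha_k).$$

As $\alpha_k/\sigma_k=O(k^{a-1})$ is summable along $k=2^i$, it suffices to prove the claim for $T^0_k$.

The vectors $\rho\,\Pi G(\bar x,\xi^j)$ are independent, identically distributed, centered and square integrable, and $\alpha_k^2/\sigma_k\to0$. Thus the normalized summands with $k\le j<k^2$ satisfy the Lindeberg condition. Those with $j\ge k^2$ are negligible, by Doob's inequality. By the invariance principle for independent summands [26], the partial sums taken in reverse order converge in distribution to a possibly degenerate Brownian motion on $[0,1]$. So $T_k^0/\sqrt{\sigma_k}$ converges in distribution to its supremum norm.

For each $\lambda>0$, this norm is less than $\lambda$ with positive probability. By Fatou's lemma, the event that $T^0_{2^i}<\lambda\sqrt{\sigma_{2^i}}$ for infinitely many $i$ has positive probability. It is a tail event for $(\xi^j)$, so its probability is one. It remains to let $\lambda\to0$ along a sequence. ∎

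We come to the central step.

**PROPOSITION 3.4.** *Let (A1)–(A3), (2.1) and (2.4) hold, and let $\rho$ be large. Then, almost surely on $\mathcal E$, the operator $A_{\hat z}$ is Hurwitz and $\bar\mu+\hat z$ satisfies SOSC.*

*Proof.* Fix a sample path in $\mathcal E$ on which the almost sure conclusions of Proposition 3.1 and Lemma 3.3 hold. Apply Lemma 3.2 at $\hat z$, and suppose that $\mathcal V\ne\{0\}$. By item (iii) of that lemma, it is enough to derive a contradiction. In this proof, $C_*$ denotes constants that may depend on $\rho$, the stepsizes and the path. Constants $C$ remain independent of all three.

*Step 1: pointwise inequalities.* For $(u,z)\in\mathcal K_R$, write $u=c+b$ with $c\in\mathcal V$ and $b\in\mathcal S$. Let $d_c$ be the first block of $c$, and put

$$e=\varepsilon^2\|c\|^2+\|b\|^2 .$$

By Lemma 3.2(i), both $p$ and $c-v=p-b$ have norms at most $C(\varepsilon\|c\|+\|b\|)$. Also,

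$$\varepsilon(\varepsilon\|c\|+\|b\|)(\|c\|+\|b\|)\le Ce.$$

Hence $\theta\le Ce$ and $\varepsilon\|v\|^2=\varepsilon\|c\|^2+O(e)$. For the same reason, in a bilinear expression with coefficients of order $\varepsilon$, the arguments $v$, $d$ and $d_c$ can be interchanged with an error $O(e)$.

From (2.2), (2.7) and Lemma 3.2(i), we now obtain

$$\begin{aligned}
[c,\Phi]&=[c,A_{\hat z}c]-\varepsilon\langle z-\hat z,g''[d_c,d]\rangle+O(\|c\|e),\\
2\Psi&=\varepsilon\Pi g''[d_c,d]+O(e).
\end{aligned}$$

In the first line we used that the last two blocks of $c$ are $O(\varepsilon\|c\|)$. Since $[c,A_{\hat z}c]\ge0$, it follows that

$$[c,\Phi]+2\langle z-\hat z,\Psi\rangle\ge-C(\|c\|+\|z-\hat z\|)e,\qquad
\|\Psi\|\le C(\varepsilon\|c\|^2+\|b\|^2). \tag{3.4}$$

By (3.3), the inequality $[c,A_{\hat z}c]\ge0$ also gives $\varepsilon\langle H_{\hat z}d_c,d_c\rangle\le C\|p(c)\|^2\le Ce$. Therefore (2.2), (2.7) and (A2) yield

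$$-2\langle\hat z,\Psi\rangle=\varepsilon\langle H_0v,v\rangle-\varepsilon\langle H_{\hat z}d_c,d_c\rangle+O(e)\ge\gamma\varepsilon\|c\|^2-Ce. \tag{3.5}$$

*Step 2: the energy balance.* Along the path, write $u^j=c^j+b^j$ and let $e_j$ be the corresponding value of $e$. Define

$$I_k=\varepsilon\sum_{j\ge k}\alpha_j\|c^j\|^2,\qquad
K_k=\sum_{j\ge k}\alpha_j\|b^j\|^2,\qquad
\zeta^k=z^k-\hat z+t^k=-\sum_{j\ge k}\alpha_j\Psi^j .$$

These series converge because $\Lambda_0<\infty$, and $\sum_{j\ge k}\alpha_je_j=\varepsilon I_k+K_k$. Summing (3.5) gives

$$2\langle\hat z,\zeta^k\rangle\ge\gamma I_k-C(\varepsilon I_k+K_k).$$

Hence, for $\rho$ large,

$$I_k\le C(\|\zeta^k\|+K_k). \tag{3.6}$$

Introduce the energy, its tail supremum, and the contribution of the noise:

$$E_j=[c^j,c^j]+2\|\zeta^j\|^2,\qquad
\bar E_k=\sup_{j\ge k}E_j,\qquad
\Sigma_k=\frac12\sum_{j\ge k}\alpha_j^2\|\pi(\Phi^j+\eta^j)\|^2 .$$

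We have $c^{j+1}=c^j+\alpha_j\pi(\Phi^j+\eta^j)$ and $\zeta^{j+1}=\zeta^j+\alpha_j\Psi^j$. By Lemma 3.2(i),

$$\begin{aligned}
E_{j+1}-E_j\ge{}&2\alpha_j\big([c^j,\Phi^j]+2\langle z^j-\hat z,\Psi^j\rangle\big)+4\alpha_j\langle t^j,\Psi^j\rangle\\
&+2\alpha_j[c^j,\eta^j]+\tfrac12\alpha_j^2\|\pi(\Phi^j+\eta^j)\|^2 .
\end{aligned}$$

The expression $[c^j,\eta^j]=[\pi u^j,\eta^j]$ is a fixed linear function of $u^j(\eta^j)^\top$. Its weighted sum over $j\ge l$ is therefore at most $C_*Z_k$ in absolute value, for any $l\ge k$. Moreover, $\|c^j\|+\|z^j-\hat z\|\le C\bar E_k^{1/2}+T_k$ for $j\ge k$. Summing over $j\ge l$, and using (3.4) and $E_j\to0$, we get

$$E_l+\Sigma_l\le C\bar E_k^{1/2}(\varepsilon I_k+K_k)+CT_k(I_k+K_k)+C_*Z_k\qquad\forall\, l\ge k .$$

The right-hand side thus bounds both $\bar E_k$ and $\Sigma_k$. By (3.6), $I_k\le C(\bar E_k^{1/2}+K_k)$, so that

$$\bar E_k+\Sigma_k\le C\varepsilon\bar E_k+C\bar E_k^{1/2}(K_k+T_k)+CT_kK_k+C_*Z_k .$$

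Since $C$ is independent of $\rho$ and of the path, we can assume that $C\varepsilon\le1/2$. Young's inequality then bounds $\bar E_k+\Sigma_k$ by $C_*(K_k^2+T_k^2+Z_k)$. By Lemmas 3.2(ii) and 3.3(i), $\Sigma_k/\sigma_k$ has a positive limit. Using (3.6) once more, together with $\Lambda_k\le2\rho I_k+2K_k$, we conclude that for all large $k$,

$$\Lambda_k^2+\sigma_k\le C_*(K_k^2+T_k^2+Z_k). \tag{3.7}$$

*Step 3: the stable component.* Let $\hat Q$ be the Lyapunov matrix of $A_{\hat z}$ on $\mathcal S$. By (2.7), $\Phi^j=A_{\hat z}u^j+o(\|u^j\|)$ along the path. Hence

$$\begin{aligned}
\langle\hat Qb^{j+1},b^{j+1}\rangle\le{}&\langle\hat Qb^j,b^j\rangle-\alpha_j\|b^j\|^2+\alpha_j\,o(\|u^j\|^2)\\
&+2\alpha_j\langle\hat Qb^j,(I-\pi)\eta^j\rangle+C_*\alpha_j^2\|\Phi^j+\eta^j\|^2 .
\end{aligned}$$

Summation over $j\ge k$ and Lemma 3.3(i) give

$$K_k\le C_*(\|u^k\|^2+Z_k+\sigma_k)+o(\Lambda_k).$$

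Insert this into (3.7). As $Z_k\to0$ and $\sigma_k\to0$, we obtain for all large $k$

$$\Lambda_k^2+\sigma_k\le C_*(T_k^2+Z_k+\|u^k\|^4). \tag{3.8}$$

*Step 4: the contradiction.* Let $k=2^i$ be large. There is an index $j\in[k,2k)$ with $\|u^j\|^2\le\Lambda_k/(k\alpha_{2k})$. Apply (3.8) at this index. By monotonicity, Lemma 3.3(ii), and the inequality $2(1-a)>\delta$,

$$\Lambda_{2k}^2+\sigma_{2k}\le C_*\big(T_k^2+k^{-\delta}(\Lambda_k^2+\sigma_k)\big).$$

Since $\sigma_k/\sigma_{2k}$ is bounded, the numbers $\nu_i=1+\Lambda_{2^i}^2/\sigma_{2^i}$ satisfy

$$\nu_{i+1}\le C_*(\beta_i+2^{-\delta i}\nu_i). \tag{3.9}$$

By Lemma 3.3(iii), eventually $\nu_{i+1}\le C_*i^2+\nu_i/2$, so $\nu_i=O(i^2)$. Returning to (3.9), we find that $1\le C_*\beta_i+o(1)$. This contradicts $\liminf\beta_i=0$. ∎

We now use the averaging argument of Polyak and Juditsky [25], with one modification. The sequence $z^k$ may converge too slowly to permit linearization at $\hat z$, so we linearize at the current point $z^k$.

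**PROPOSITION 3.5.** *In the setting of Proposition 3.4, it holds on $\mathcal E$ that $\|u^k\|=O_P(\sqrt{\alpha_k})$ and*

$$\max_{l\le N}\Big\|\sum_{k<l}\big(u^k+A_{\hat z}^{-1}\Theta_{\hat z}Y^k\big)\Big\|=o_P(\sqrt N). \tag{3.10}$$

*Proof.* Let $(0,z_0)\in\mathcal K_R$ be such that $A_{z_0}$ is Hurwitz, with Lyapunov matrix $Q_0$. By (2.7), there is an open ball $U$ about $(0,z_0)$ such that $A_z$ is invertible on the closure of $U$, and

$$2\langle Q_0u,\Phi\rangle\le-\tfrac12\|u\|^2\quad\text{on }U\cap\mathcal K_R .$$

Countably many such balls cover all such points $(0,z_0)$. Given $U$ and a large integer $k_0$, let $\chi_k$ be the indicator of the event that $k<\tau$ and $(u^j,z^j)\in U$ for $k_0\le j\le k$. By Proposition 3.4, countably many events $\{\chi_k=1\ \forall k\ge k_0\}$ cover $\mathcal E$ up to a null set. It suffices to argue on one of them. In this proof, constants may depend on $\rho$, $U$, $k_0$ and the stepsizes.

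Put $V_k=\chi_k\langle Q_0u^k,u^k\rangle$. Expanding the square, and using (2.9) and Young's inequality, we get for some $\lambda>0$

$$\mathbb E[V_{k+1}^2\mid\mathcal F_k]\le(1-2\lambda\alpha_k)V_k^2+O(\alpha_k^2V_k+\alpha_k^4)\le(1-\lambda\alpha_k)V_k^2+O(\alpha_k^3). \tag{3.11}$$

Since $\alpha_k/\alpha_{k+1}=1+o(\alpha_k)$, induction gives $\mathbb EV_k^2=O(\alpha_k^2)$. In particular,

$$\mathbb E\big[\chi_k\|u^k\|^2\big]=O(\alpha_k), \tag{3.12}$$

which proves the first assertion.

For $k_0$ large, (3.11) also shows that $X_k=V_k^2/\alpha_k^4$ satisfies $\mathbb E[X_{k+1}\mid\mathcal F_k]\le X_k+O(1/\alpha_k)$. The maximal inequality for nonnegative supermartingales gives $\max_{k_0\le k\le N}X_k=O_P(N^{1+a})$. Thus

$$\max_{k_0\le k\le N}\chi_k\|u^k\|/\alpha_k=o_P(\sqrt N). \tag{3.13}$$

Let $M(z)=A_z^{-1}$ and $M_k=M(z^k)$, and suppose that $\chi_{k+1}=1$. By (2.6) and (2.7),

$$u^k=\frac{M_k(u^{k+1}-u^k)}{\alpha_k}-M_k\eta^k+O(\|u^k\|^2).$$

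The first term on the right equals

$$\Big(\frac{M_{k+1}u^{k+1}}{\alpha_{k+1}}-\frac{M_ku^k}{\alpha_k}\Big)
-\Big(\frac1{\alpha_{k+1}}-\frac1{\alpha_k}\Big)M_{k+1}u^{k+1}
-\frac{(M_{k+1}-M_k)u^{k+1}}{\alpha_k}.$$

Since $M$ is smooth and $\Psi^k=O(\|u^k\|^2)$, we have

$$\frac{(M_{k+1}-M_k)u^{k+1}}{\alpha_k}=M'(z^k)[\omega^k]\,u^k+O\big(\|u^k\|^2+\alpha_k\kappa(\xi^k)^2\big).$$

Altogether,

$$u^k+M_k\Theta_{z^k}Y^k=\Big(\frac{M_{k+1}u^{k+1}}{\alpha_{k+1}}-\frac{M_ku^k}{\alpha_k}\Big)-s^k
+O\big(k^{a-1}\|u^{k+1}\|+\|u^k\|^2+\alpha_k\kappa(\xi^k)^2\big), \tag{3.14}$$

where $s^k=M_k(\eta^k-\Theta_{z^k}Y^k)+M'(z^k)[\omega^k]\,u^k$.

Sum (3.14) over $k_0\le k<l$. The first term telescopes, and is controlled by (3.13). The vectors $\chi_ks^k$ are martingale differences with second moments $O(\alpha_k)$, by (2.9) and (3.12). By (3.12) again, the sum over $k<N$ of the norms of the remainders, each multiplied by $\chi_{k+1}$, has expectation $O(N^{a/2}+N^{1-a})$. All three contributions are thus $o_P(\sqrt N)$, uniformly in $l\le N$.

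It remains to replace the coefficients $\Gamma_k=\chi_kM_k\Theta_{z^k}$ by their limit. They are bounded and adapted, and converge almost surely to some $\Gamma_\infty$. On the event under consideration, $\Gamma_\infty=A_{\hat z}^{-1}\Theta_{\hat z}$. For fixed $k_1\ge k_0$, Doob's inequality gives

$$\frac1N\,\mathbb E\max_{l\le N}\Big\|\sum_{k_1\le k<l}(\Gamma_k-\Gamma_{k_1})Y^k\Big\|^2
\le4\,\mathbb E\|Y\|^2\sup_{k\ge k_1}\mathbb E\|\Gamma_k-\Gamma_{k_1}\|^2 .$$

The right-hand side tends to zero as $k_1\to\infty$. Also, $\Gamma_{k_1}\to\Gamma_\infty$, while $\max_{l\le N}\|\sum_{k<l}Y^k\|=O_P(\sqrt N)$. Letting first $N\to\infty$ and then $k_1\to\infty$ proves (3.10). ∎

To state the main result, let $\mu\in\mathcal M(\bar x)$ satisfy SOSC, and denote by $h(\mu,\xi)$ the unique solution of the quadratic program

$$\min_h\ \langle D(\mu,\xi),h\rangle+\tfrac12\langle H(\mu)h,h\rangle\quad\text{s.t.}\quad Jh+(I-\Pi)G(\bar x,\xi)=0. \tag{3.15}$$

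This program is always feasible, since $I-\Pi$ projects onto $\operatorname{im}J$. Its solution is a linear function of $Y$. Let $\Omega(\mu)$ be the covariance matrix of $h(\mu,\xi)$, and let

$$\tilde x^N=\frac1N\sum_{k<N}x^k,\qquad
S_N(t)=\frac1{\sqrt N}\sum_{k<\lfloor Nt\rfloor}(x^k-\bar x),\quad t\in[0,1].$$

**THEOREM 3.6.** *Let (A1)–(A3) hold. For every $R>0$ there exists $\bar\rho$, and for every $\rho\ge\bar\rho$ there exists $C_\rho$, with the following property. If the sequence (1.2) is generated with stepsizes (2.1) from a starting point satisfying (2.4), then the event $\mathcal E$ in (2.5) has probability at least $1-C_\rho\sum_k\alpha_k^2$, and the following hold.*

(i) *Almost surely on $\mathcal E$, $(x^k,\mu^k)\to(\bar x,\hat\mu)$ for some random $\hat\mu\in\mathcal M(\bar x)$.*

(ii) *Almost surely on $\mathcal E$, the multiplier $\hat\mu$ satisfies SOSC (1.3). In particular, it is noncritical.*

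(iii) *On $\mathcal E$, $\|x^k-\bar x\|+\operatorname{dist}(\mu^k,\mathcal M(\bar x))=O_P(\sqrt{\alpha_k})$, and*
$$\max_{l\le N}\Big\|\sum_{k<l}\big(x^k-\bar x-h(\hat\mu,\xi^k)\big)\Big\|=o_P(\sqrt N).$$

(iv) *If $\mathbb P(\mathcal E)>0$, then conditionally on $\mathcal E$ the pair $(\hat\mu,S_N)$ converges in distribution, with the Skorokhod topology for $S_N$, to $(\hat\mu,\Omega(\hat\mu)^{1/2}\mathbf B)$. Here $\mathbf B$ is a standard Brownian motion in $\mathbb R^n$, independent of $\hat\mu$. In particular,*
$$\sqrt N\,(\tilde x^N-\bar x)\ \Longrightarrow\ \Omega(\hat\mu)^{1/2}\mathbf B(1).$$

*Proof.* Put $\hat\mu=\bar\mu+\hat z$. The probability bound and (i) are given by Proposition 3.1, and (ii) by Proposition 3.4.

Let $(d,y,q)=-A_{\hat z}^{-1}\Theta_{\hat z}Y$ and $h=\varepsilon d$. By (2.3) and (2.8),

$$H(\hat\mu)h+J^\top(y+q)+D(\hat\mu,\xi)=0,\qquad Jh+(I-\Pi)G(\bar x,\xi)=0. \tag{3.16}$$

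These are the optimality conditions of (3.15), so $h=h(\hat\mu,\xi)$. Since $x^k-\bar x=\varepsilon d^k$ and $\operatorname{dist}(\mu^k,\mathcal M(\bar x))=\|y^k\|$, item (iii) follows from Proposition 3.5.

By Donsker's theorem [5], the process $N^{-1/2}\sum_{k<\lfloor Nt\rfloor}Y^k$ converges in distribution to a Brownian motion with covariance $\operatorname{Cov}(Y)$. Removing finitely many initial samples does not affect this limit. Also, every event determined by $(\xi^k)$ can be approximated in probability by events determined by finitely many samples. Hence the process is asymptotically independent of $(\mathbf 1_{\mathcal E},\mathbf 1_{\mathcal E}\hat\mu)$.

By (iii), on $\mathcal E$ the process $S_N$ is, up to a uniform error $o_P(1)$, the image of this process under a linear map depending continuously on $\hat\mu$. This proves (iv). ∎

The random covariance $\Omega(\hat\mu)$ need not be estimated. It cancels under the self-normalization of [18], which was applied to stochastic gradient methods in [21] and to regular constrained problems in [9].

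**COROLLARY 3.7.** *In the setting of Theorem 3.6(iv), let $w\in\mathbb R^n\setminus\operatorname{im}J^\top$. Then, conditionally on $\mathcal E$,*

$$\frac{\sqrt N\,\langle w,\tilde x^N-\bar x\rangle}{\Big(N^{-2}\sum_{l=1}^Nl^2\langle w,\tilde x^l-\tilde x^N\rangle^2\Big)^{1/2}}
\ \Longrightarrow\
\frac{B(1)}{\Big(\int_0^1(B(t)-tB(1))^2\,dt\Big)^{1/2}},$$

*where $B$ is a standard real Brownian motion.*

*Proof.* Let $\mu$ satisfy SOSC. Then there are $h_w\in\ker J$ and $\lambda\in\operatorname{im}J$ with $H(\mu)h_w+J^\top\lambda=w$, and $h_w\ne0$ because $w\notin\operatorname{im}J^\top$. By the optimality conditions of (3.15),

$$\langle w,h(\mu,\xi)\rangle=-\langle D(\mu,\xi),h_w\rangle-\langle\lambda,G(\bar x,\xi)\rangle .$$

So (A3) and Theorem 3.6(ii) give $\langle\Omega(\hat\mu)w,w\rangle>0$ almost surely on $\mathcal E$.

The numerator of the statistic is $\langle w,S_N(1)\rangle$. The squared denominator is

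$$\frac1N\sum_{l=1}^N\Big\langle w,\ S_N(l/N)-\frac lNS_N(1)\Big\rangle^2 .$$

Apply Theorem 3.6(iv) and the continuous mapping theorem. The positive factor $\langle\Omega(\hat\mu)w,w\rangle^{1/2}$ cancels in the limit. ∎

## 4. Some complements

### 4.1. Convergence with probability one

The conditioning on $\mathcal E$ can be removed by the usual device of restarts. Fix $\Delta\ge\operatorname{diam}\mathcal K_R$. Whenever

$$\rho^2\|x^k-x^0\|^2+\|\mu^k-\mu^0\|^2+\rho^2\|r^k\|^2>\Delta^2,$$

reset $(x^k,\mu^k,r^k)$ to $(x^0,\mu^0,0)$, leaving the counter $k$ unchanged.

**COROLLARY 4.1.** *Let (A1)–(A3), (2.1) and (2.4) hold, and let $\rho$ exceed the thresholds of Theorem 3.6 for both $R$ and $R+\Delta$. Then almost surely there are finitely many restarts. Moreover, items (i)–(iv) of Theorem 3.6 and Corollary 3.7 hold for the restarted method, with the whole sample space in place of $\mathcal E$.*

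*Proof.* The $j$th restart occurs at a time $k_1\ge j$. From then on we run (1.2) with fresh samples and the stepsizes $\alpha_{k_1+k}$, which are again of the form (2.1). A further restart requires an exit from $\mathcal K_R$, whose conditional probability is at most $C_\rho\sigma_j$. Since $\sigma_j\to0$, the number of restarts is almost surely finite.

The last run stays in the ball of radius $R+\Delta$, and hence in $\mathcal K_{R+\Delta}$. Applying Theorem 3.6 for each possible starting time of that run gives (i)–(iii). Item (iv) and Corollary 3.7 follow from these as before. ∎

### 4.2. Comparison with the classical theory

Under LICQ we have $\Pi=0$ and $\hat\mu=\bar\mu$. Then (3.15) is the quadratic program that describes the asymptotics of the sample average approximation [28, Chapter 5]. Thus nothing is lost asymptotically by using (1.2), and the covariance does not depend on $\rho$. For exact constraints, it is the locally minimax covariance of [10].

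The limit is also Gaussian if the constraints are exact and $g'$ has constant rank near $\bar x$. In that case every $h\in\ker J$ is tangent to a twice differentiable feasible curve, so $g''[h,h]\in\operatorname{im}J$. By (2.2), problem (3.15) then does not depend on $\mu$.

In general the covariance does depend on $\hat\mu$, and the sample average approximation can fail.

**EXAMPLE 4.2.** Let $n=m=1$, and let $\xi_1,\xi_2$ be independent standard normal variables. In both cases below, $\mathcal M(\bar x)=\mathbb R$ and (A1)–(A3) hold.

(a) Let $F(x,\xi)=(x-1)^2/2+\xi_1x$ and $G(x,\xi)=\xi_2x$. Then $\bar x=1$. Almost surely, the only feasible point of the sample average approximation is $0$, whatever the sample size. Theorem 3.6 applies with $\Omega(\mu)=1+\mu^2$.

(b) Let $F(x,\xi)=-x^2+\xi_1x$ and $G(x,\xi)=x^2-\xi_2$. Then $\bar x=0$, SOSC holds exactly for $\mu>1$, and $\mu=1$ is critical. The sample average approximation is infeasible with probability $1/2$, and otherwise its error is of order $N^{-1/4}$. The exact method of multipliers for the mean problem, started at any $\mu^0<1$, gives $(x^1)^2=(1-\mu^0)/\rho$ and lands on the critical multiplier. By contrast, in the setting of Theorem 3.6 we have $\hat\mu>1$ almost surely on $\mathcal E$. The averaged error is of order $N^{-1/2}$, with $\Omega(\mu)=1/(4(\mu-1)^2)$.

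Case (b) also shows the limits of our conclusions. The covariance is large when $\hat\mu$ is close to a critical multiplier. Furthermore, shifting the mean of $\xi_2$ by $N^{-1/2}$ moves the solution by $N^{-1/4}$. Our statements concern a fixed problem, and no uniformity over nearby problems is claimed.

### 4.3. Extension to inequality constraints

Consider the problem

$$\min\ f(x)\quad\text{s.t.}\quad g_i(x)=0,\ \ i\le l,\qquad g_i(x)\le0,\ \ l<i\le m, \tag{4.1}$$

and a stationary point $\bar x$ with the set $\mathcal I$ of active constraints, equalities included. SOSC for (4.1) means that $H(\mu)$ is positive definite on the critical cone. This cone contains the subspace $\ker g'_{\mathcal I}(\bar x)$. It equals that subspace if there is a strictly complementary multiplier, that is, one whose components for the active inequalities are all positive.

Replace each inequality by $g_i(x)+s_i^2=0$, and put $\bar s_i=\sqrt{-g_i(\bar x)}$. Add to $F$ the term $\langle\upsilon,(x,s)\rangle$, where $\upsilon$ is an independent bounded centered vector with nonsingular covariance.

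**COROLLARY 4.3.** *Let the data of (4.1) satisfy (A1). Suppose that some multiplier of (4.1) satisfies SOSC, and that some, possibly different, multiplier is strictly complementary. Then the reformulated problem satisfies (A1)–(A3) at $(\bar x,\bar s)$, so Theorem 3.6 and Corollaries 3.7 and 4.1 apply to it. Almost surely on $\mathcal E$, the limit $\hat\mu$ is a strictly complementary multiplier of (4.1) satisfying SOSC.*

*Proof.* Assumption (A1) is inherited, and (A3) holds because of $\upsilon$.

The multipliers of the reformulation are the solutions of $\frac{\partial L}{\partial x}(\bar x,\mu)=0$ that vanish outside $\mathcal I$. The null space of its constraint Jacobian consists of the pairs $(h,t)$ with $h\in\ker g'_{\mathcal I}(\bar x)$, where $t_i$ is free for the active inequalities and is determined by $h$ for the others. The Hessian form of its Lagrangian is

$$\langle H(\mu)h,h\rangle+2\sum_{i>l}\mu_it_i^2 .$$

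Hence $\mu$ satisfies SOSC for the reformulation if and only if it is a strictly complementary multiplier of (4.1) satisfying SOSC. Such a multiplier is obtained by moving slightly from the first multiplier in the hypothesis toward the second. This proves (A2), and the last assertion follows from Theorem 3.6(ii). ∎

Without strict complementarity, we have no result for the slack formulation. If $\mathcal I$ is known, one can instead impose $g_{\mathcal I}(x)=0$, and (A2) for that problem follows from SOSC for (4.1) alone.

## 5. Conclusions

For the sampled augmented Lagrangian method (1.2) with a large fixed penalty parameter, second-order sufficiency at one multiplier can replace both the constraint qualification and the requirement of a good initial multiplier. Under (A1)–(A3), and with stepsizes (2.1), the method avoids critical multipliers and attains the rate $N^{-1/2}$.

Several restrictions remain. The analysis is local in the primal variable, and we have not determined how the penalty threshold must grow with $\|\mu^0-\bar\mu\|$. The condition $a<3/4$ comes from Lemma 3.3(ii), and we do not know whether Theorem 3.6 holds for $3/4\le a<1$. It would also be of interest to treat weakly active inequalities and conic constraints directly, and to steer the limiting multiplier so as to reduce $\Omega(\hat\mu)$.

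## REFERENCES

[1] K.J. Arrow, L. Hurwicz, and H. Uzawa. *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

[2] M. Benzi and V. Simoncini. On the eigenvalues of a class of saddle point matrices. *Numer. Math.*, 103:173–196, 2006.

[3] A.S. Berahas, F.E. Curtis, M.J. O'Neill, and D.P. Robinson. A stochastic sequential quadratic optimization algorithm for nonlinear-equality-constrained optimization with rank-deficient Jacobians. *Math. Oper. Res.*, 49, 2024.

[4] D.P. Bertsekas. *Constrained Optimization and Lagrange Multiplier Methods*. Academic Press, New York, 1982.

[5] P. Billingsley. *Convergence of Probability Measures*. Second edition, Wiley, New York, 1999.

[6] O. Brandière and M. Duflo. Les algorithmes stochastiques contournent-ils les pièges? *Ann. Inst. H. Poincaré Probab. Statist.*, 32:395–427, 1996.

[7] D. Davis, D. Drusvyatskiy, and L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. *Ann. Statist.*, 52:1485–1508, 2024.

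[8] S. Dereich and S. Kassing. Central limit theorems for stochastic gradient descent with averaging for stable manifolds. arXiv:1912.09187.

[9] X. Du, W. Zhu, W.B. Wu, and S. Na. Online statistical inference of constrained stochastic optimization via random scaling. arXiv:2505.18327.

[10] J.C. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Ann. Statist.*, 49:21–48, 2021.

[11] D. Fernández and M.V. Solodov. Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. *SIAM J. Optim.*, 22:384–407, 2012.

[12] Y. Gao, M.K. Ng, M.W. Mahoney, and S. Na. Online inference of constrained optimization: primal-dual optimality and sequential quadratic programming. arXiv:2512.08948.

[13] N.T.V. Hang and E. Sarabi. Convergence of augmented Lagrangian methods for composite optimization problems. arXiv:2307.15627.

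[14] A.F. Izmailov. On the limiting properties of dual trajectories in the Lagrange multipliers method. *Comput. Math. Math. Phys.*, 51:1–20, 2011.

[15] A.F. Izmailov, A.S. Kurennoy, and M.V. Solodov. Local convergence of the method of multipliers for variational and optimization problems under the noncriticality assumption. *Comput. Optim. Appl.*, 60:111–140, 2015.

[16] A.F. Izmailov and M.V. Solodov. Critical Lagrange multipliers: what we currently know about them, how they spoil our lives, and what we can do about it. *TOP*, 23:1–26, 2015.

[17] K. Karatapanis. One-dimensional system arising in stochastic gradient descent. *Adv. Appl. Probab.*, 53, 2021.

[18] N.M. Kiefer, T.J. Vogelsang, and H. Bunzel. Simple robust testing of regression hypotheses. *Econometrica*, 68:695–714, 2000.

[19] P. Kokotović, H.K. Khalil, and J. O'Reilly. *Singular Perturbation Methods in Control: Analysis and Design*. Academic Press, London, 1986.

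[20] H.J. Kushner and D.S. Clark. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer-Verlag, New York, 1978.

[21] S. Lee, Y. Liao, M.H. Seo, and Y. Shin. Fast and robust online inference with stochastic gradient descent via random scaling. *Proc. AAAI Conf. Artif. Intell.*, 36:7381–7389, 2022.

[22] K. Liu, M. Chen, S. Xiong, and Y. Xia. Equilibrium bias and convergence in augmented primal–dual dynamics with sampled constraints. arXiv:2609.13925.

[23] S. Na and M.W. Mahoney. Statistical inference of constrained stochastic optimization via sketched sequential quadratic programming. arXiv:2205.13687.

[24] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 18:698–712, 1990.

[25] B.T. Polyak and A.B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30:838–855, 1992.

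[26] Yu.V. Prokhorov. Convergence of random processes and limit theorems in probability theory. *Theory Probab. Appl.*, 1:157–214, 1956.

[27] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In J.S. Rustagi, ed., *Optimizing Methods in Statistics*, pp. 233–257. Academic Press, New York, 1971.

[28] A. Shapiro, D. Dentcheva, and A. Ruszczyński. *Lectures on Stochastic Programming: Modeling and Theory*. Second edition, SIAM, Philadelphia, 2014.
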